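# How Far Can Recursive Disturbance Observer-Based Control Barrier Functions Be Improved? A Sharp Factor π²/4 for Long Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work measures the distance between the recursive disturbance observer-based control barrier function (DOB-CBF) of Wang and Xu and the best causal controller. The plant is a chain of $n\ge3$ integrators with one mismatched disturbance, which starts at zero and has a known rate bound but no known amplitude bound. Performance is the clearance: the width of the band along the safety boundary in which the output can be held with a given peak input. As $n\to\infty$, the optimally tuned recursion needs $\pi^2/4+o(1)$ times the least clearance of any causal controller, linear or nonlinear. For equal clearance it needs $(\pi/2+o(1))^n$ times the least peak input. A quadratic program with a Butterworth disturbance observer attains the optimal clearance asymptotically. For $n=3$, the optimum is located within 5%, and the recursion can be improved by a factor of at most $2.14$.

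## I. Introduction

Control barrier functions (CBFs) enforce safety by filtering a nominal input through a quadratic program (QP) [2]. Wang and Xu [1] combined CBFs with a disturbance observer (DOB). Their recursive design (Theorem 3 of [1]) handles mismatched disturbances without bounds on derivatives beyond the first. Its margin shrinks as the gains grow, but so does the range of actuators able to implement it. How much of the margin is unavoidable for a given actuator is left open.

Several other designs have since been proposed. In [3], the same authors judged the DOB-CBF-QP overly conservative above dimension two and introduced a proxy system with a filtered DOB; in [4], nondifferentiable disturbances were treated; in [5], estimators were combined with backup CBFs to respect input bounds; in [6], input-to-state safe backstepping was developed for unmatched uncertainty. These works give sufficient conditions for safety. To the best of our knowledge, the optimal margin has not been determined.

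Sharp limits are classical for linear filters. Bode's gain–phase relation [7] ties roll-off to delay, and the linear version of our problem is an instance of Stechkin's problem of approximating a derivative on a half-line [8]–[10]. Such limits do not settle the question, because nonlinear controllers can outperform linear ones in peak-to-peak problems [11].

This paper studies the integrator chain, which belongs to the system class of [1]. For a disturbance rate bound $\omega_1$ and an input bound $U$, scaling shows that the least clearance has the form $c\,\omega_1(\omega_1/U)^{2/(n-2)}$. We estimate the constant $c_n^*$ of all causal controllers and the constant $c_n^{re}$ of the recursion:
$$c_n^*=\Big(\frac4{\pi^2}+o(1)\Big)n^2,\qquad c_n^{re}=(1+o(1))\,n^2,$$
$$8.62<c_3^*\le9,\qquad c_3^{re}<18.4 .$$
The lower bounds on $c_n^*$ hold even if the current disturbance is measured exactly. The asymptotic gap arises because the recursion can only place real poles.

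Section II fixes the setting, Section III proves the asymptotic results, Section IV treats the third-order plant, and Section V concludes.

## II. Preliminaries & Problem Statement

### A. System and Controllers

For $n\ge3$, consider
$$\dot x_1=x_2+d,\qquad \dot x_j=x_{j+1}\ \ (2\le j<n),\qquad \dot x_n=u,\tag{1}$$
with the safe set $\mathcal C=\{x: x_1\ge0\}$.

**Assumption 1.** The disturbance $d$ is bounded and Lipschitz, $d(0)=0$, and $|\dot d|\le\omega_1$ almost everywhere. Only $\omega_1$ is known.

A *controller* is an initial state together with a causal map from $d$ to a measurable input $u$. Causal means that disturbances which agree on $[0,t]$ produce inputs which agree on $[0,t]$. This covers state feedback with any DOB, as well as direct measurement of $d(t)$.

A controller has *clearance* $\Delta$ at input level $U$ if
$$|u(t)|\le U,\qquad 0\le x_1(t)\le\Delta$$
for all $t\ge0$ and all $d$ satisfying Assumption 1.

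### B. The Recursive DOB-CBF-QP

The DOB of [1] satisfies $\dot{\hat d}=\alpha(d-\hat d)$ with $\hat d(0)=0$. The design parameters are $\alpha,\nu_1,\beta_1,\dots,\beta_{n-1}>0$ and $\lambda_1,\dots,\lambda_n\in(0,2\alpha-\nu_1)$, where $\lambda_n$ is the $\gamma$ of [1]. Write
$$\prod_{k=1}^i(s+\lambda_k)=\sum_{j=0}^ip_{i,j}s^j,\qquad (z_1,\dots,z_{n+1})=(x_1,\ x_2+\hat d,\ x_3,\dots,x_n,\ u).$$
For (1), induction on $i$ shows that the functions of [1] are
$$\mathcal Q_i=\sum_{j=0}^ip_{i,j}z_{j+1}-p_{i,0}\sum_{k=1}^i\frac{r_k}{p_{k,0}},$$
where
$$r_1=\frac1{2\beta_1},\qquad r_k=\frac{(\alpha p_{k-1,1}+p_{k-1,0})^2}{\beta_{k-1}(4\alpha-2\nu_1-2\lambda_k)}+\frac{\beta_{k-1}\omega_1^2}{2\nu_1}\quad(k\ge2).\tag{2}$$
With $\mu=\sum_{k=1}^nr_k/p_{k,0}$, the QP of [1] becomes
$$\min_u\ |u-u_{nom}|^2\quad\text{s.t.}\quad\sum_{j=0}^np_{n,j}z_{j+1}\ge p_{n,0}\,\mu.\tag{3}$$

### C. Transfer Functions

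For a causal transfer function $F$, let $\|F\|$ be the total variation of its impulse response. This is the $L^1$ norm when the response is a function, and it equals the peak-to-peak gain. We write $Fw$ for the response to $w$ from rest. We use $\|FH\|\le\|F\|\|H\|$, and $|F(s)|\le\|F\|$ for $\operatorname{Re}s\ge0$.

We also use Carlson's inequality
$$\|F\|^2\le\|F(i\,\cdot)\|_{L^2(\mathbb R)}\,\|F'(i\,\cdot)\|_{L^2(\mathbb R)}.\tag{4}$$
It follows from the Cauchy–Schwarz inequality with weight $c^2+t^2$, optimization over $c$, and Plancherel's theorem.

The Butterworth polynomial of degree $N$ is
$$B_N(s)=\prod_{k=1}^N(1+e^{i\phi_k}s),\qquad\phi_k=\frac{(2k-N-1)\pi}{2N}.$$
It is real and Hurwitz, and $|B_N(i\xi)|^2=1+\xi^{2N}$.

### D. Problem Statement

**Problem 1.** Find the infimum $\Delta^*$ of the clearances of all controllers at input level $U$.

The conservatism of a filter shows when the nominal input pushes toward the boundary. We therefore evaluate (3) with $u_{nom}\equiv-U$, starting from its rest point $x(0)=(\mu,0,\dots,0)$. There all $\mathcal Q_i\ge0$, as [1] requires.

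**Problem 2.** Find the infimum $\Delta^{re}$ of the clearances of this controller at input level $U$, over all design parameters.

Let $\tau=(\omega_1/U)^{1/(n-2)}$. Measure time in units of $\tau$, $x_j$ in units of $\omega_1\tau^{3-j}$, $d$ in units of $\omega_1\tau$, and $u$ in units of $U$. This preserves (1). It also preserves the family (2)–(3), with $\alpha,\nu_1,\lambda_i$ multiplied by $\tau$ and $\beta_i$ by $\omega_1\tau^i$. Hence
$$\Delta^*=c_n^*\,\omega_1\tau^2,\qquad\Delta^{re}=c_n^{re}\,\omega_1\tau^2,\tag{5}$$
with constants that depend only on $n$. From now on, $\omega_1=U=1$.

**Remark 1.** The condition $d(0)=0$ removes the observer transient, and it can only strengthen a lower bound. The lower bounds on $c_n^*$ also cover controllers that achieve their clearance only after a fixed time: keep $d=0$ until then and restart the clock.

## III. Main Results

Sections III-A and III-B solve Problem 1 asymptotically, and Section III-C does the same for Problem 2.

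### A. A Lower Bound for All Controllers

The first result is a time-domain counterpart of Bode's relation. It needs no linearity, because it concerns a single signal. Set $D=2(n-2)/\pi$.

**Lemma 1.** *Suppose that $y^{(j)}(0)=0$ for $j<n$, $|y^{(n)}|\le1$, and $|y(t)|\le A(1+t)$ for $t\ge0$, where $A\ge1$. If*
$$\eta:=\big(\log(An^2)/D\big)^{2/3}<1,\tag{6}$$
*then $|y((1-\eta)D)|\le6$.*

*Proof.* Let $Y$ be the Laplace transform of $y$, and let $\operatorname{Re}s\ge0$. The two bounds on $y$ give $|Y(s+1/n)|\le2An^2$ and $|s+1/n|^n|Y(s+1/n)|\le n$. Therefore
$$|Y(s+1/n)|\le 2An^2/\max\{1,|s|^n\}.$$
The function $(1+s)^2B_{n-2}(s)Y(s+1/n)$ is thus analytic and bounded in the closed right half-plane. On the imaginary axis its modulus is at most $4\sqrt2An^2\le6An^2$. By the maximum principle for bounded analytic functions,
$$|Y(s+1/n)|\le\frac{6An^2}{|1+s|^2\,|B_{n-2}(s)|}.\tag{7}$$

Since $B_{n-2}$ is Hurwitz, $\log|B_{n-2}(\sigma+i\xi)|$ is, for $\sigma>0$, the Poisson integral of its boundary values. At the point $ir$, the boundary value is at least $(n-2)\log^+|r|$. The Poisson measure of $\{|r|>R\}$ is smallest when $\xi=0$, where it equals $\frac2\pi\arctan(\sigma/R)$. Using $\arctan z\ge z-z^3/3$, we obtain
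$$\log|B_{n-2}(\sigma+i\xi)|\ge D\int_1^\infty\arctan\frac\sigma R\,\frac{dR}R\ge D\Big(\sigma-\frac{\sigma^3}9\Big).$$

Now invert the Laplace transform along the line with real part $\sigma+1/n$. By (7) and $\frac1{2\pi}\int|1+\sigma+i\xi|^{-2}d\xi\le\frac12$,
$$|y(t)|\le3An^2e^{t/n}\exp\big(\sigma t-D\sigma+D\sigma^3/9\big).$$
Take $t=(1-\eta)D$ and $\sigma=\sqrt{3\eta}$. Then $e^{t/n}<2$, and the exponent equals $-\frac2{\sqrt3}D\eta^{3/2}\le-\log(An^2)$. ∎

**Theorem 1.** *Consider (1) under Assumption 1 and a controller with clearance $\Delta$. Let $A=\max\{\Delta,n\}$ and suppose that (6) holds. Then the trajectory $x^0$ generated by $d\equiv0$ satisfies*
$$m\le x_1^0(t)\le\Delta-m\quad(t\ge D),\qquad m=\tfrac12(1-\eta)^2D^2-12.\tag{8}$$
*Consequently,*
$$c_n^*\ge\frac{4n^2}{\pi^2}\Big(1-O\big((\log n/n)^{2/3}\big)\Big).$$

*Proof.* Fix $t_0\ge0$, and let $x^\pm$ be the trajectories generated by $d^\pm(t)=\pm\min\{(t-t_0)_+,n\}$. Define
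$$V(t)=\int_0^t\min\{r,n\}\,dr,\qquad y^\pm(t)=\tfrac12\big(x_1^\pm(t_0+t)-x_1^0(t_0+t)\mp V(t)\big).$$
By causality, the three trajectories agree at $t_0$. By (1), the $n$-th derivative of $y^\pm$ is half the difference of two inputs, and the lower derivatives vanish at $0$. Moreover, $|y^\pm(t)|\le(\Delta+nt)/2\le A(1+t)$. Hence Lemma 1 applies.

At $t=(1-\eta)D$ we have $V(t)=t^2/2$. The inequalities $x_1^-\ge0$ and $x_1^+\le\Delta$ then give (8) at time $t_0+t$, and $t_0$ is arbitrary.

Finally, if $\Delta\le n^2$, then $\eta\le(4\log n/D)^{2/3}$, and (8) gives $\Delta\ge2m$. If $\Delta>n^2$, the claimed bound is immediate. ∎

**Remark 2.** The proof uses only disturbances of amplitude at most $n\omega_1\tau$ in the original units. It therefore remains valid when an amplitude bound $\omega_0\ge n\omega_1\tau$ is known. The elementary estimate $|y(t)|\le t^n/n!$ shows in the same way that $c_n^*>0$ for every $n$, but it yields only $n/e$ in place of $2n/\pi$.

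### B. A DOB-CBF-QP That Attains the Bound

Call $T(s)$ a *shaping filter* if $s^jT$ for $0\le j\le n$ and $(1-T)/s^2$ all have finite norm. Define
$$K=\frac{1-T}{s^2},\qquad G=s^{n-2}T.\tag{9}$$
The signal $W(t)=\int_0^td=x_1(t)-x_1(0)-\int_0^tx_2$ is available from the state. Let $y=TW$. The derivatives $y^{(j)}=(s^jT)W$, $j\le n$, are then available too, and $\dot y$ serves as the disturbance estimate. Since $d(0)=0$,
$$W-y=K\dot d,\qquad y^{(n)}=G\dot d.\tag{10}$$

Following the tube and proxy constructions of [12], [3], introduce
$$\chi_1=x_1-(W-y)-\|K\|,\qquad\chi_j=x_j+y^{(j-1)}\quad(2\le j\le n).$$
For any $\lambda_1,\dots,\lambda_n>0$, consider the DOB-CBF-QP
$$\min_u\ |u-u_{nom}|^2\quad\text{s.t.}\quad u+y^{(n)}+\sum_{j=0}^{n-1}p_{n,j}\chi_{j+1}\ge0.\tag{11}$$

**Theorem 2.** *Consider (1) under Assumption 1, and let $T$ be a shaping filter.*

*(i) If $\sum_{j=0}^kp_{k,j}\chi_{j+1}(0)\ge0$ for $0\le k<n$, with $p_{0,0}=1$, then every input satisfying the constraint in (11) keeps $x_1\ge0$.*

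*(ii) If $\|G\|\le1$, $x(0)=(\|K\|,0,\dots,0)$ and $u_{nom}\equiv-1$, then (11) has clearance $2\|K\|$.*

*(iii) For every shaping filter, $c_n^*\le2\|K\|\,\|G\|^{2/(n-2)}$.*

*Proof.* By (1), $\dot\chi_j=\chi_{j+1}$ for $j<n$ and $\dot\chi_n=u+y^{(n)}$. The constraint therefore reads $\prod_{k=1}^n(d/dt+\lambda_k)\chi_1\ge0$. Applying the comparison lemma $n$ times, as for exponential CBFs [13], gives $\chi_1\ge0$. By (10), $x_1\ge\|K\|+K\dot d\ge0$. This proves (i).

In (ii), $\chi(0)=0$ and $|y^{(n)}|\le1$, and the closed loop satisfies
$$\dot\chi_n=\max\Big\{y^{(n)}-1,\ -\sum_{j=0}^{n-1}p_{n,j}\chi_{j+1}\Big\}.$$
Its unique solution is $\chi\equiv0$. Hence $u=-y^{(n)}$ and $x_1=\|K\|+K\dot d\in[0,2\|K\|]$.

For (iii), replace $T(s)$ by $T(\theta s)$. This multiplies $\|K\|$ by $\theta^2$ and $\|G\|$ by $\theta^{2-n}$. Choose $\theta=\|G\|^{1/(n-2)}$ and apply (ii). ∎

Like (3), the QP (11) does not bound the input for arbitrary nominal laws. The two filters are compared under the same nominal law.

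**Theorem 3.** *Let $N=n+1$ and $a=1/\sin(\pi/2N)$. The shaping filter $T=(1+as)/B_N(s)$ satisfies*
$$\|K\|\le a^2/2+O\big(N^{5/3}\sqrt{\log N}\big),\qquad\|G\|=O(N^2).$$
*Consequently,*
$$c_n^*=\frac{4n^2}{\pi^2}\Big(1+O\big(n^{-1/3}\sqrt{\log n}\big)\Big).$$

*Proof.* We compare $T$ with a pure delay followed by linear extrapolation.

*Step 1: comparison with a delay.* Summing geometric series gives $\sum_ke^{i\phi_k}=a\le N$ and $\sum_ke^{2i\phi_k}=0$. Thus, for $|s|\le1/2$,
$$\log B_N(s)=as+R(s),\qquad|R(s)|\le N|s|^3,\qquad|R'(s)|\le2N|s|^2.$$
In particular $B_N'(0)=a$. Since $T$ is stable and has relative degree $n$, it is a shaping filter. On the imaginary axis, $|B_N|\ge1$ and
$$|B_N'/B_N|\le\sum_k1/\cos\phi_k=O(N\log N).\tag{12}$$

Let $E(\xi)=e^{-ia\xi}-1/B_N(i\xi)$ and $\rho(\xi)=\min\{1,N|\xi|^3\}$. We claim that
$$|E|\le4\rho,\qquad|E'|=O\big((N\log N+1/|\xi|)\,\rho\big).\tag{13}$$
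If $|\xi|\le1/2$ and $N|\xi|^3\le1$, then $E=e^{-ia\xi}(1-e^{-R(i\xi)})$ with $\operatorname{Re}R(i\xi)\ge0$. Hence $|E|\le|R|$ and $|E'|\le a|E|+|R'|$, which gives (13). For all other $\xi$ we have $\rho\ge1/2$, because $N\ge4$. There (13) follows from $|E|\le2$ and (12).

*Step 2: the bound on $K$.* Let $K_0=(1-(1+as)e^{-as})/s^2$. Its impulse response is $t\,\mathbf 1_{[0,a]}(t)$, so $\|K_0\|=a^2/2$. Moreover,
$$J(\xi):=(K-K_0)(i\xi)=-(1+ia\xi)E(\xi)/\xi^2.$$
Put $H=(1+N|\xi|)\rho/\xi^2$. By (13), $|J|\le4H$ and $|J'|=O((N\log N+1/|\xi|)H)$.

For $|\xi|\le N^{-1/3}$ we have $H=N|\xi|(1+N|\xi|)$, and otherwise $H\le2N/|\xi|$. Integration gives $\|H\|_{L^2}=O(N^{7/6})$ and $\|H/\xi\|_{L^2}=O(N^{3/2})$. By (4),
$$\|K-K_0\|^2=O\big(N^{7/6}\cdot N^{13/6}\log N\big)=O\big(N^{10/3}\log N\big).$$

*Step 3: the bound on $G$.* We have $|G(i\xi)|\le(1+a)\min\{1,\xi^{-2}\}$. By (12), $|G'(i\xi)|$ is at most $O(N\log N)$ times the same quantity. By (4), $\|G\|^2=O(N^3\log N)$.

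It follows that $\|G\|^{2/(n-2)}\le1+O(\log n/n)$. Since $a=2n/\pi+O(1)$, Theorem 2(iii) gives the upper bound on $c_n^*$. Theorem 1 gives the lower bound. ∎

### C. The Best Tuning of the Recursive Design

**Theorem 4.** *Consider (1) under Assumption 1, and let $g_n=\|s^{n-2}(1+ns)/(1+s)^n\|$. Then $g_n\le2n-1$ and*
$$n(n+1)(3n+3)^{-2/(n-2)}\le c_n^{re}\le n(n-1)\,g_n^{2/(n-2)}.\tag{14}$$
*In particular, $c_n^{re}=n^2(1+O(\log n/n))$.*

*Proof.* *Step 1: the active loop.* Suppose first that the constraint in (3) holds with equality for all time. Let $y=W-(x_1-\mu)$. Then $y^{(j)}=-x_{j+1}$ for $1\le j<n$ and $y^{(n)}=-u$, and the initial data of $y$ are zero. The equality becomes
$$\sum_{j=0}^np_{n,j}y^{(j)}=p_{n,0}W+p_{n,1}\hat d,\qquad\hat d=\frac{\alpha s}{s+\alpha}W.$$
With $\theta_0=1/\alpha$ and $\theta_i=1/\lambda_i$, this says that $y=TW$, where
$$T=\frac{1+a_1s}{P(s)},\qquad P(s)=\prod_{i=0}^n(1+\theta_is)=\sum_{k=0}^{n+1}a_ks^k.\tag{15}$$
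Define $K$ and $G$ by (9). Then $x_1=\mu+K\dot d$ and $u=-G\dot d$.

Let $T_j=(1+(\theta_0+\dots+\theta_j)s)/\prod_{i\le j}(1+\theta_is)$, so that $T_0=1$ and $T_n=T$. Summing the differences $T_{j-1}-T_j$ gives
$$K=\sum_{j=1}^n\frac{\theta_j(\theta_0+\dots+\theta_{j-1})}{\prod_{i\le j}(1+\theta_is)}.$$
Every term has a nonnegative impulse response, so $\|K\|=K(0)=a_2$.

*Step 2: the input bound.* If $\|G\|\le1$, the QP with $u_{nom}\equiv-1$ reproduces the active loop.

Suppose instead that $\|G\|>1$. For some $d$, the continuous input $u^a=-G\dot d$ leaves $[-1,1]$. Let $t_0=\inf\{t:|u^a(t)|>1\}$. Replacing $d$ by $-d$ if necessary, assume $u^a(t_0)=1$. Then $u^a\ge-1$ until some time after $t_0$. On that interval the QP returns $u^a$, and so it violates the input bound.

Hence the QP has clearance $\Delta$ if and only if
$$\|G\|\le1,\qquad\mu\ge a_2,\qquad\Delta\ge\mu+a_2.\tag{16}$$

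*Step 3: the lower bound.* Let $N=n+1$ and define $\theta$ by $a_2=\binom N2\theta^2$. Since the $\theta_i$ are positive, Maclaurin's inequalities say that $(a_k/\binom Nk)^{1/k}$ is nonincreasing in $k$. Thus $a_1\ge N\theta$, and $a_k\le\binom Nk\theta^k$ for $k\ge2$. (Equal real poles are similarly extremal for bandwidth [14].)

For $\sigma>0$, the bound $G(\sigma)\le1$ now gives
$$a_1\sigma^{n-1}\le P(\sigma)\le a_1\sigma+(1+\theta\sigma)^N,$$
and therefore
$$\sigma^{n-2}\le1+\frac{(1+\theta\sigma)^N}{N\theta\sigma}.$$
Taking $\sigma=N/\theta$ yields $\theta^{2-n}\le1+N(1+1/N)^N\le3N$. By (16), $\Delta\ge2a_2=n(n+1)\theta^2$, which proves the lower bound in (14).

*Step 4: the upper bound.* Fix $\theta>g_n^{1/(n-2)}$ and $b>1$. Choose $\lambda_i=1/\theta$, $\nu_1=\alpha$ and $\beta_i=b\alpha p_{i,1}$, and let $\alpha\to\infty$.

By (2), $r_1\to0$ and $r_k\to\frac12(b+b^{-1})p_{k-1,1}$ for $k\ge2$. Since $p_{k-1,1}/p_{k,0}=(k-1)\theta^2$,
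$$\mu\to\tfrac12(b+b^{-1})\tbinom n2\theta^2,\qquad a_2\to\tbinom n2\theta^2.$$
Because $\|1/(1+s/\alpha)\|=1$, equation (15) also gives $\|G\|\le\theta^{2-n}g_n+O(1/\alpha)$. So (16) holds with $\Delta=2\mu$ for large $\alpha$. Letting $b\downarrow1$ and $\theta\downarrow g_n^{1/(n-2)}$ proves the upper bound.

Finally, $\|(1+ns)/(1+s)\|=2n-1$. The impulse response of $s^{n-2}/(1+s)^{n-1}$ is $e^{-t}L_{n-2}(t)$, where $L_{n-2}$ is the Laguerre polynomial. Its $L^1$ norm is at most $1$, by the Cauchy–Schwarz inequality and $\int_0^\infty e^{-t}L_{n-2}^2\,dt=1$. Hence $g_n\le2n-1$. ∎

Theorems 3 and 4, together with (5), give the main conclusion.

**Corollary 1.** *For (1) under Assumption 1,*
$$\lim_{n\to\infty}\frac{\Delta^{re}}{\Delta^*}=\frac{\pi^2}4.$$
*For a prescribed clearance, the least input level of the recursion exceeds the least input level of any controller by the factor $(c_n^{re}/c_n^*)^{(n-2)/2}=(\pi/2+o(1))^n$.*

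**Remark 3.** The same factor governs the distance kept from the boundary when the disturbance is absent. By (16) and Theorem 4, the best such distance for the recursion is $(1/2+o(1))n^2$. The Butterworth design rests at $(2/\pi^2+o(1))n^2$. By (8), no controller does asymptotically better, even if it is allowed worst-case excursions as large as $e^{o(n)}$.

**Remark 4.** The extended DOB design of [1] assumes bounds on higher derivatives of $d$. It addresses a smaller disturbance class, to which our lower bounds do not apply.

## IV. The Third-Order Example

The estimates of Section III are intended for large $n$. The case $n=3$, which is the order of the missile example in [1], needs separate arguments.

**Theorem 5.** *For (1) with $n=3$ under Assumption 1,*
$$8.62<c_3^*\le9,\qquad c_3^{re}<18.4.$$
*Hence $\Delta^{re}/\Delta^*<2.14$. The value $9$ is approached by the QP (11).*

*Proof.* *Step 1: the recursion.* The impulse response of $(1+3s)/(1+s)^3$ is $(3t-t^2)e^{-t}$, and $g_3$ is its total variation. Its extrema occur at $t_\pm=(5\pm\sqrt{13})/2$. Thus
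$$g_3=2\big[(\sqrt{13}-2)e^{-t_-}+(\sqrt{13}+2)e^{-t_+}\big]=1.7507\ldots$$
By (14), $c_3^{re}\le6g_3^2<18.4$.

*Step 2: a better filter.* We use the one-sided three-point differentiation formula from Stechkin's problem [8]:
$$T=\frac{8-9e^{-3s}+e^{-9s}}{18s}.$$
Here $\|G\|=\|sT\|=1$ and $\|T\|<\infty$. The impulse response of $K$ is $t-2t^2/9$ on $[0,3]$, $(9-t)^2/36$ on $[3,9]$, and zero afterwards. Hence $\|K\|=9/2$.

To obtain a shaping filter, multiply $T$ by
$$S_\varepsilon=\frac{1+2\varepsilon s/(1+s)}{(1+\varepsilon s)^2}.$$
Then $\|S_\varepsilon\|\le1+4\varepsilon$, and $s^2S_\varepsilon$ has finite norm. Moreover,
$$\frac{1-S_\varepsilon T}{s^2}=S_\varepsilon K+\frac{\varepsilon^2+2\varepsilon/(1+s)}{(1+\varepsilon s)^2},$$
and the last term has norm $\varepsilon^2+2\varepsilon$. Theorem 2(iii) with $\varepsilon\to0$ gives $c_3^*\le9$.

*Step 3: an extreme state.* Take any controller with clearance $\Delta$. Let $v=x_1-\Delta/2$, so that $|v|\le\Delta/2$ and $\dot v=x_2+d$. Define
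$$r_1=0.84,\qquad b=\frac1{r_1}+\frac{r_1}2,\qquad q=b-r_1,\qquad f(r)=1-br+\frac{r^2}2.$$
Then $f\ge0$ on $[0,r_1]$, $f(r_1)=0$, $f'(r_1)=-q$, and $F:=\int_0^{r_1}f=0.370608$. Put $\theta=4/(3F)$ and
$$\ell=x_3+b\dot v/\theta+v/\theta^2,\qquad M=\sup|\ell(t)|,$$
where the supremum is over all times and all admissible disturbances.

On an interval where $\dot d$ is constant, $\dddot v=u$. If the interval has length at least $2$, Taylor's formula bounds $\dot v$ and $\ddot v$ on it by a constant depending only on $\Delta$. Every history can be continued with constant $d$, and then $\ddot v=x_3$. Hence $M<\infty$.

Given $\varepsilon>0$, choose a history and a time $t_0$ with $|\ell(t_0)|\ge M-\varepsilon$. Reversing all signs if necessary, assume $\ell(t_0)\ge M-\varepsilon$. Continue this history with $\dot d=1$ for a time $\theta R$, where $R\ge3$, and keep $d$ constant afterwards.

Let $\zeta(r)=v(t_0+\theta r)/\theta^2$. On $[0,R]$ we have $\zeta''=x_3+1$, $|\zeta'''|\le\theta$, and $L:=\zeta''+b\zeta'+\zeta=\ell+1$. By the definition of $M$,
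$$L(0)\ge1+M-\varepsilon,\qquad L(r)\ge1-M\quad(0\le r\le R).\tag{17}$$

*Step 4: the lower bound.* We show that $\Delta/(2\theta^2)\ge1/3$.

If $M\le2/3$, average the second inequality in (17) over $[0,R]$ and let $R\to\infty$. Since $\zeta$ and $\zeta'$ are bounded independently of $R$, this gives $\Delta/(2\theta^2)\ge1-M\ge1/3$.

Now let $M>2/3$ and $\varepsilon<2M-4/3$. The function $f\zeta''-f'\zeta'+\zeta$ equals $L(0)$ at $r=0$, and its derivative is $f\zeta'''$. Since $\theta F=4/3$, the function $w=\zeta-(1-M)$ satisfies
$$qw'(r_1)+w(r_1)\ge2M-\tfrac43-\varepsilon>0,\qquad w''+bw'+w\ge0.\tag{18}$$

Let $\kappa=\sqrt{1-b^2/4}$, $\psi(r)=e^{-br/2}\sin(\kappa r)/\kappa$, and $\varphi=\psi'+b\psi$. On $[0,3/2]$ we have $\psi\ge0$ and $\varphi'=-\psi\le0$. By variation of constants and (18),
$$w(r_1+r)\ge\varphi(r)w(r_1)+\psi(r)w'(r_1)\qquad(0\le r\le3/2).$$
Direct evaluation gives
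$$\varphi(3/2)=0.5034\ldots,\qquad\psi(3/2)=0.3914\ldots>q\,\varphi(3/2)=0.3878\ldots$$
Since $\psi(0)=0<q\varphi(0)$, there is $r_2\in(0,3/2)$ with $\psi(r_2)=q\varphi(r_2)$, and $\varphi(r_2)>1/2$. Using (18) again,
$$\frac\Delta{2\theta^2}\ge\zeta(r_1+r_2)\ge1-M+\frac12\Big(2M-\frac43-\varepsilon\Big)=\frac13-\frac\varepsilon2.$$
Let $\varepsilon\to0$. In both cases, $\Delta\ge2\theta^2/3=32/(27F^2)=8.628\ldots$ ∎

In the original units, the least clearance of the third-order plant lies between $8.62\,\omega_1^3/U^2$ and $9\,\omega_1^3/U^2$. The filter of Step 2 roughly halves the value $18.39\,\omega_1^3/U^2$ obtained from equal gains $\lambda_i$ and a fast observer. We do not prove that this tuning is the best one for the recursion at $n=3$.

## V. Conclusion

For integrator chains with one rate-bounded mismatched disturbance, the recursive DOB-CBF-QP of [1] can be improved by the asymptotic factor $\pi^2/4$ in clearance, and no causal controller improves it further. A QP with a single affine constraint and a Butterworth observer realizes this gain. At order three, the possible gain is below $2.14$. The exact value of $c_3^*$ and the extension to nonlinear plants remain open.
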